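# Sharp Limits on the Number of Classes for Sparse Representation Classification via Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse representation classification (SRC) via screening is known to be consistent on stochastic blockmodels that have a fixed number of classes and satisfy an angle condition. We ask how many classes it can handle, for directed graphs with $n$ vertices and $K$ equally likely classes. In the planted partition model with fixed edge probabilities and $n^{1/2+\eta}\le K\le n^{1-\eta}$, for every sparsity level $s\le n/\log n$, the limiting error jumps from zero to one when $K^3\log K/(ns)$ crosses an explicit constant. At the default level $s=\lfloor n/\log n\rfloor$, the threshold is an explicit multiple of $(n/\log n)^{2/3}$. The angle condition alone guarantees much less. With a constant margin and edge probabilities bounded below, it ensures consistency at the default level up to $(1-\epsilon)\log n$ classes, and we construct such models with about $(1+\epsilon)\log n$ classes whose error tends to one.

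## 1. Introduction

SRC regresses a testing observation on a small subset of the training data and assigns it to the class that best explains it (Wright et al., 2009). Chen et al. (2016) applied the method to adjacency vectors of graphs. Shen et al. (2019) replaced its $\ell 1$ minimization step by screening (Fan & Lv, 2008). Their algorithm keeps the $n/\log n$ training vertices closest in angle to the testing vertex, runs least squares on them, and compares the class-wise fits by angle. They proved consistency for stochastic blockmodels under an angle condition. A related theorem, with non-negative coefficients, appears in Shen et al. (2020).

These guarantees keep the number of classes fixed. The argument of Shen et al. (2019) rests on same-class vertices being closer in angle than all others, so that screening returns a single class. Once there are more than about $\log n$ classes, the screened set is larger than a class, and the regression and the angle rule decide the outcome. We analyze these two steps, and find both where the algorithm stops working and where the angle condition stops protecting it.

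The closest work on many classes is by Abramovich & Pensky (2019), who study nearest-centroid rules for Gaussian data, building on the noise accumulation analysis of Fan & Fan (2008). Their high-dimensional separation rate suggests the scale $K^3\log K\asymp ns$, if one substitutes dimension $n$, squared separation $n/K$, and $s/K$ samples per class. It does not apply to SRC, where the samples are selected using the testing vector and all classes are fitted jointly. Sarkar et al. (2015) analyze the ranking of blockmodel vertices by common neighbors, without a regression step. To our knowledge, no threshold in the number of classes was known for SRC on blockmodels.

The paper makes three contributions, all for directed models with equal priors.

- We find the exact threshold of SRC via screening in the dense planted partition model, for $n^{1/2+\eta}\le K\le n^{1-\eta}$ and $s\le n/\log n$. Below it the algorithm is consistent, although the true class makes up only a $(1+o(1))/K$ share of the screened set.
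- In the same range, we deduce that no such sparsity level works beyond an explicit multiple of $(n/\log n)^{2/3}$ classes. The error tends to one while the Bayes error tends to zero.
- For general connectivity matrices with entries and angle margin bounded below, we show that the guarantee at the default level extends to $(1+o(1))\log n$ classes and no further.

## 2. Background and Definitions

### Stochastic Blockmodels

**Definition (Directed Stochastic Blockmodel).** The labels $y,y_1,\dots,y_n$ are independent and uniform on $[K]$. Given the labels and a matrix $V\in[0,1]^{K\times K}$, the training vectors $a_1,\dots,a_n\in\{0,1\}^n$ and the testing vector $x\in\{0,1\}^n$ have independent entries
$$a_i(j)\sim\mathrm{Bernoulli}(V(y_i,y_j)),\qquad x(j)\sim\mathrm{Bernoulli}(V(y,y_j)).$$
In the *planted partition model*, $V$ has diagonal entries $p$ and off-diagonal entries $q$, where $0<q<p<1$.

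Both $K$ and $V$ may depend on $n$. Define
$$\mathrm{sim}(k,l)=\frac{\sum_jV(k,j)V(l,j)}{\big(\sum_jV(k,j)\sum_jV(l,j)\big)^{1/2}}.$$
The *margin* of $V$ is $\min_{k\ne l}\{\mathrm{sim}(k,k)-\mathrm{sim}(k,l)\}$. For equal priors, the angle condition in Theorem 1 of Shen et al. (2019) says that the margin is positive. Every planted partition model satisfies it.

### SRC via Screening

**Algorithm 1** (Shen et al., 2019), with sparsity level $s$ and default $s=\lfloor n/\log n\rfloor$.

1. **Screening:** Let $S$ index the $s$ largest scores $x^Ta_i/\|a_i\|$, with ties broken by index. Put $A=[a_i]_{i\in S}$.
2. **Regression:** Let $\gamma$ minimize $\|x-A\gamma\|$.
3. **Classification:** Let $S_k$, $A_k$ and $\gamma_k$ be the parts of $S$, $A$ and $\gamma$ in class $k$. Output the class $\hat y$ that minimizes the angle $\theta_k\in[0,\pi]$ between $x$ and $A_k\gamma_k$. A zero fit has angle $\pi/2$.

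The original algorithm first scales all vectors to unit norm. This changes no angle when $A$ has full column rank, which holds with probability tending to one wherever we use $\gamma$. The error is $P(\hat y\ne y)$, and consistency means that it tends to zero.

## 3. Main Results

We first treat the planted partition model and then general connectivity matrices. All proofs are in the appendix.

### 3.1 The Threshold Under the Planted Partition Model

**Theorem 1.** *Fix $0<q<p<1$ and $\eta>0$, and put*
$$c_*=\frac{(p-q)^4}{2q(1-q)^2(4-3q)}.$$
*In the planted partition model, let $n^{1/2+\eta}\le K\le n^{1-\eta}$ and $1\le s\le n/\log n$ be deterministic sequences. Then Algorithm 1 satisfies*
$$P(\hat y\ne y)\to\begin{cases}0&\text{if }\ \limsup\dfrac{K^3\log K}{ns}<c_*,\\[3mm]1&\text{if }\ \liminf\dfrac{K^3\log K}{ns}>c_*.\end{cases}$$

Substituting the largest sparsity level gives the following.

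**Corollary 1.** *In the setting of Theorem 1, fix $\epsilon>0$ and let*
$$K_*=(3c_*/2)^{1/3}\,(n/\log n)^{2/3}.$$
*If $K\le(1-\epsilon)K_*$, Algorithm 1 is consistent at the default level. If $K\ge(1+\epsilon)K_*$, its error tends to one for every sequence $s\le n/\log n$.*

The limit belongs to the algorithm. Throughout this range, choosing the class that contains the most neighbors of the testing vertex is consistent, by (1) below. At the other extreme, $s=1$ gives the nearest-neighbor rule, whose error tends to one throughout the range. The consistency in Theorem 1 therefore does not come from pairwise separation of angles.

The proof explains the constant. Each training vector has a degree and an overlap with $x$. Screening nearly fixes one linear combination of these two statistics, and the regression coefficient reads the orthogonal combination, which retains a fraction $q/(4-3q)$ of the squared signal. The angle rule then ranks the classes by the self-normalized sums of their coefficients. The true class wins when its sum exceeds $\sqrt{2\log K}$, the largest value among the wrong classes.

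For the values $p=0.3$ and $q=0.1$ simulated by Shen et al. (2019), $K_*\approx0.159\,(n/\log n)^{2/3}$. This passes $\sqrt n$ only when $n$ is of order $10^{10}$, so the theorem is not a prediction for graphs of the size they simulate.

### 3.2 The Limit of the Angle Condition

**Theorem 2.** *Let $s=\lfloor n/\log n\rfloor$ and $K/\log n\to\alpha\in[0,\infty)$.*

*(a) If $\alpha<1$, Algorithm 1 is consistent for every sequence of matrices $V$ whose entries and margins are bounded below by a positive constant.*

*(b) If $\alpha>1$, there are matrices $V$, with entries in $[1/4,9/10]$ and margins bounded below by a positive constant depending only on $\alpha$, for which $P(\theta_y>\pi/2)\to1$ and $P(\hat y\ne y)\to1$.*

In part (b), screening ranks every member of the true class above every other vertex, so the nearest-neighbor rule is consistent. The damage is done by the regression.

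Our matrices are asymmetric and have low rank, and the mean of the true class lies in the span of the means of the next closest classes. The screened members of those classes were chosen for having noise aligned with the noise of $x$. Least squares gives them large positive weights, and cancels their means by a large negative weight on the true class. Spurious correlation after screening is known to bias variance estimates (Fan et al., 2012). Here it reverses the classification.

## 4. Conclusion

With equal priors and the default sparsity level, a constant angle margin protects SRC via screening on dense blockmodels up to about $\log n$ classes. In the planted partition model the algorithm still works just below $K_*\asymp(n/\log n)^{2/3}$ classes, and no smaller sparsity level goes further. We have not treated the planted partition model with a growing number of classes below $n^{1/2+\eta}$. The corresponding thresholds for $\ell 1$ minimization and for non-negative regression are also left open.

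## Appendix: Proofs

Write $L=\log n$, $m=n/K$ and $B_k=\{j:y_j=k\}$. Positive constants $c,C$ depend only on the fixed parameters, and $\tilde O$ hides powers of $L$. "W.h.p." means with probability tending to one. Estimates indexed by a class or a vertex hold simultaneously over that index.

Besides the inequalities of Hoeffding and Bernstein, we use four published facts.

**(F1)** For a vector $\xi$ with independent, centered, uniformly sub-Gaussian coordinates, the Hanson–Wright inequality states that
$$P(|\xi^TQ\xi-E\xi^TQ\xi|>t)\le2\exp\big(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\big).$$
An $a\times b$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt a+\sqrt b)$ with probability at least $1-2e^{-a}$ (Vershynin, 2018).

**(F2)** If independent centered vectors $X_j\in\mathbb R^2$ have a sum with identity covariance, then the law of the sum is within $C\sum_jE\|X_j\|^3$ of the standard normal law on every convex set (Bentkus, 2005).

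**(F3)** A sum of independent centered variables, each bounded by $M$ and with total variance $v$, exceeds $t\sqrt v$ with probability $e^{-(1+o(1))t^2/2}$ when $t\to\infty$ and $tM/\sqrt v\to0$. These are Kolmogorov's exponential bounds (Stout, 1974).

**(F4)** Independent Bernoulli variables conditioned on their sum are negatively associated, and so are independent unions of such families (Joag-Dev & Proschan, 1983). For such a vector $a$, it follows that $Ee^{z^T(a-Ea)}\le e^{\|z\|^2/4}$. To see this, separate the positive and negative parts of $z$ by Cauchy–Schwarz and apply Hoeffding's lemma.

**Lemma 1.** *Let the $n\times n$ matrix $[\xi_1,\dots,\xi_n]$ have independent centered entries in $[-1,1]$, and let $P$ be a deterministic orthogonal projection whose kernel has bounded dimension. W.h.p., uniformly over unit vectors $z$ with at most $n/L$ nonzero entries,*
$$\Big\|P\sum_iz_i\xi_i\Big\|^2=\sum_iz_i^2E\|\xi_i\|^2+o(n).$$

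*Proof.* For fixed $z$, the vector $\sum z_i\xi_i$ has independent sub-Gaussian coordinates, and $P$ changes its expected squared norm by $O(1)$. By (F1), a deviation of $\epsilon n$ has probability at most $2e^{-c\epsilon^2n}$. It suffices to control the difference of the two quadratic forms on a $1/4$-net for each support. These nets have $e^{o(n)}$ points in total. ∎

### Theorem 1

**Parameters.** Note that $n^\eta\le m\le n^{1/2-\eta}$. Put
$$\delta=p-q,\quad\sigma^2=q(1-q),\quad\kappa^2=\frac q{4-3q},\quad\kappa'^2=1-\kappa^2,\quad\mu=\frac sK,\quad\Delta=\frac{\delta^2m}{\sigma^2\sqrt n},$$
with $\kappa,\kappa'>0$. Until the last paragraph of the proof, assume $\mu\ge1/L$. Define
$$\bar\mu=\max(\mu,L^4),\qquad\Lambda=\bar\mu\Delta+\sqrt{\bar\mu L},\qquad\chi=\sqrt{\bar\mu/m}.$$
We will use the relations
$$\Delta=O(n^{-\eta}),\quad K^{-1/2}=O(\Delta n^{-\eta/2}),\quad\Lambda=o(\bar\mu),\quad\max(\sqrt{s/n},\,m^{-1/2})\le\chi\le L^{-1/2}.$$

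Let $\bar x$ be the average entry of $x$. W.h.p.,
$$|B_k|=m+O(\sqrt{mL}),\quad\sum_{j\in B_k}x(j)=mV(y,k)+O(\sqrt{mL}),\quad\bar x=q+O(\sqrt{L/n}).\tag{1}$$
We condition throughout on labels and a vector $x$ satisfying (1). The $a_i$ remain independent.

**Coordinates.** Let $e_1=\mathbf 1/\sqrt n$, and let $e_2$ be the unit vector along $x-\bar x\mathbf 1$. Both have entries $O(n^{-1/2})$. We have $x=c_1e_1+c_2e_2$, with $c_1=q\sqrt n+O(\sqrt L)$ and $c_2=\sigma\sqrt n+O(\sqrt L)$. With $\nu=q\sqrt n+\delta m/\sqrt n$, write
$$a_i=\nu w_ie_1+\sigma v_ie_2+g_i,\qquad w_i=1+\sigma u_i/\nu,\qquad g_i\perp e_1,e_2.$$
By (1), the pair $(u_i,v_i)$ has mean $(0,\Delta 1\{y_i=y\})+O(\sqrt{L/K})$ and covariance $I+O(m/n)$. By Hoeffding's inequality, $|u_i|,|v_i|\le C\sqrt L$ for all $i$ with probability $1-O(n^{-10})$.

Let $G=[g_i]_{i\in S}$ and $W=G^TG$. The matrix $[Eg_i]_{i\le n}$ has norm at most $\max_k|B_k|=o(\sqrt n)$. So Lemma 1 gives, w.h.p.,
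$$\|W-\sigma^2nI\|=o(n).\tag{2}$$

Since $\|a_i\|^2=\mathbf 1^Ta_i=\sqrt n\,\nu w_i$, the screening score is a common positive multiple of
$$c_1\nu\sqrt{w_i}+c_2\sigma v_i/\sqrt{w_i}=c_1\nu+\sigma\sqrt n\,(qu_i/2+\sigma v_i)+\tilde O(1).$$
The unit vector along $(q/2,\sigma)$ is $(\kappa,\kappa')$. Hence screening ranks the vertices by $Z_i+\tilde O(n^{-1/2})$, where
$$Z_i=\kappa u_i+\kappa'v_i,\qquad Z_i'=\kappa v_i-\kappa'u_i.$$

For a standard normal $N$, define $\tau$ by $P(N>\tau)=s/n$, and let $\lambda=E(N\mid N>\tau)$. Then $\tau\to\infty$ and $\lambda^2=O(\log(n/s))$. Put
$$h_i=\frac{v_i-\kappa'\lambda w_i}{\kappa}=Z_i'+\frac{\kappa'}{\kappa}(Z_i-\lambda)-\frac{\kappa'\lambda\sigma}{\kappa\nu}u_i,\qquad H_k=\sum_{i\in S_k}h_i.\tag{3}$$
We regard $h,v,w$ as vectors indexed by $S$. A class subscript denotes restriction to $S_k$.

**Lemma 2 (Screening).**

*(a) W.h.p., $|S_k|+\|h_k\|^2=O(\bar\mu)$, $|H_k|=O(\Lambda)$, $\|h\|^2=O(s)$, and*
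$$K^{-1}\Big|\sum_kH_k\Big|=o(\mu\Delta)+\tilde O(n^{-\eta}).$$

*(b) If $\mu\ge L^4$, then w.h.p. both $|S_k|$ and $\|h_k\|^2$ are $(1+o(1))\mu$, and*
$$H_y=\kappa\mu\Delta+o(\Lambda),\qquad\max_{k\ne y}H_k=\sqrt{2\mu\log K}+o(\Lambda).$$

*(c) Suppose $\mu\le L^4$ and $\mu\to\mu_0\in(0,\infty]$. Then w.h.p. $S_y$ is empty or $\|h_y\|\ge1/L$, and $H_y/\|h_y\|$ is bounded in probability, with $0/0=0$. For every fixed $M$, w.h.p. some $k\ne y$ has $\|h_k\|\ge1$ and $H_k\ge M\|h_k\|$.*

*(d) If $\mu\to0$, then w.h.p. $S_y$ is empty.*

*Proof.* We first prove the statements with $S$ replaced by $S^0=\{i:Z_i>\tau\}$, for which different vertices contribute independently.

*Moments.* By (F2), for $i\in B_k$ the law of $(Z_i,Z_i')$ is within $O(n^{-1/2})$, on convex sets, of the normal law with identity covariance and mean
$$(b_k,b_k')=(\kappa'\Delta,\kappa\Delta)1\{k=y\}+O(\sqrt{L/K}).$$
Under that normal law, $P(Z>\tau)=(1+o(1))s/n$. Given $Z>\tau$, the variable $Z'$ is still $N(b_k',1)$, and each absolute moment of $Z-\lambda$ tends to zero. Moreover,
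$$E(Z-\lambda\mid Z>\tau)=O(|b_k|/\tau^2)=o(\Delta).$$
Indeed, this mean vanishes at $b_k=0$, and its derivative in $b_k$ is the conditional variance, which is $O(\tau^{-2})$. The last term of $h_i$ in (3) contributes $\tilde O(n^{-1/2})=o(\Delta)$.

The variable $h_i$ is affine in $(Z_i,Z_i')$. Integrating tail probabilities up to $C\sqrt L$ therefore transfers the first four moments of $h_i1\{Z_i>\tau\}$ from the normal law with error $\tilde O(n^{-1/2})$. Over a class, these errors sum to $\tilde O(n^{-\eta})$. Thus
$$E|S_k^0|\sim\mu,\qquad E\sum_{S_k^0}h_i^2\sim\mathrm{Var}\sum_{S_k^0}h_i\sim\mu,\qquad E\sum_{S_k^0}h_i^4=O(\mu),$$
$$E\sum_{S_k^0}h_i=\kappa\mu\Delta1\{k=y\}+o(\mu\Delta)+\tilde O(n^{-\eta}).$$
Truncating $h_i$ at $C\sqrt L$ preserves these estimates and w.h.p. changes no term.

*The statements for $S^0$.* Bernstein's inequality gives the class-wise bounds in (a), and the estimates of $|S_k|$ and $\|h_k\|$ in (b). Chebyshev's inequality gives the two global bounds in (a), since $\sqrt s/K\le n^{-\eta}$. It also gives the estimate of $H_y$ in (b). The maximum in (b) follows from independence across classes and (F3) at $t=(1\pm\epsilon)\sqrt{2\log K}$.

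In (c), the means of the class sums tend to zero. If $\mu_0=\infty$, Lyapunov's theorem and Chebyshev's inequality show that $(H_k/\sqrt\mu,\|h_k\|^2/\mu)$ converges in law to $(N,1)$. If $\mu_0<\infty$, the entries of $h_k$ converge in law to a Poisson$(\mu_0)$ number of independent standard normals. Both limits give the claims about class $y$. They also show that the events $\{\|h_k\|\ge1,\ H_k\ge M\|h_k\|\}$ have probability bounded below. These events are independent, so w.h.p. a positive fraction of them occur.

Part (d) follows from Markov's inequality.

*Passing to $S$.* Let $\omega=L(K^{-1/2}+\sqrt n/s)=\tilde O(n^{-\eta})$. The count $n(t)=\#\{i:Z_i>t\}$ has variance at most $n$. Class $y$ contributes at most $\sqrt n$ to it, and the other classes have $|b_k|\le\omega/2$. The normal hazard rate exceeds one near $\tau$, so
$$En(\tau+\omega)\le s(1-\omega/3)+O(\sqrt n),\qquad En(\tau-\omega)\ge s(1+\omega/3)-O(\sqrt n).$$
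As $s\omega\ge L\sqrt n$, w.h.p. $n(\tau+\omega)<s<n(\tau-\omega)$. The ranking error $\tilde O(n^{-1/2})$ is below $\omega/2$. Hence $S$ and $S^0$ differ only in *borderline* vertices, those with $|Z_i-\tau|\le2\omega$.

The expected number of borderline vertices in any class is at most
$$b=\tilde O(\mu\omega+m/\sqrt n)=\tilde O(\mu\Delta n^{-\eta/2}+n^{-\eta}).$$
W.h.p. every class has $O(b+L)$ of them, and their total number is at most $LKb$. Each has $|h_i|\le C\sqrt L$. So they change $H_k$ by $o(\Lambda)$, change $|S_k|$ and $\|h_k\|^2$ by $o(\bar\mu)$, and change the global sums by $\tilde O(Kb)$. This preserves (a) and (b).

In (c) and (d) we have $Lb\to0$. Then w.h.p. class $y$ has no borderline vertex, and only $o(K)$ classes have one. This preserves (c) and (d). ∎

The spectral bound (2) is too weak to control the sum of the regression coefficients over a class. The next lemma supplies that control by leaving out one class at a time, a variant of the leave-one-out method (see El Karoui et al., 2013).

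**Lemma 3 (Regression).** *W.h.p. there are numbers $d_k=\sigma^2n(1+O(\chi))$ such that, for both $f=h$ and $f=w$, the vectors $\zeta_k=d_k(W^{-1}f)_k-f_k$ satisfy*
$$\|\zeta_k\|=O(\chi\sqrt{\bar\mu}),\qquad|w_k^T\zeta_k|=O(\chi\Lambda).$$

*Proof.* Let $\mathcal F$ be generated by all the pairs $(u_i,v_i)$. Equivalently, it records how many ones each $a_i$ has on $\{j:x(j)=1\}$ and on $\{j:x(j)=0\}$. It determines $S$, $h$ and $w$, and the $a_i$ are independent given $\mathcal F$. By Lemma 2(a), we may assume $\|f\|\le C\chi\sqrt n$ and $|S_k|+\|f_k\|^2\le C\bar\mu$.

For $J\subset S$, let $W_J=G_J^TG_J$ and $r_J=G_JW_J^{-1}f_J$. In the conditional estimates below, inverses are read as pseudo-inverses, and we intersect with the event (2) only afterwards. On that event $\|r_J\|\le C\chi$.

Fix $k$ and put $I=S\setminus S_k$. Let $P$ be the projection orthogonal to $e_1$, $e_2$ and the columns of $G_I$. Block inversion gives
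$$(W^{-1}f)_k=Q^{-1}(f_k-G_k^Tr_I),\qquad Q=A_k^TPA_k.\tag{4}$$

*Step 1: $Q$ is nearly scalar.* Each pair $(u_i,v_i)$ takes at most $(n+1)^2$ values, so w.h.p. every realized value has probability at least $n^{-4}$. In that case, given $\mathcal F$ and the vectors of the other classes, the joint law of any one or two vectors of class $k$ is at most $n^8$ times their unconditioned law.

Under the unconditioned law, with $P$ held fixed, $Pa_i=P(\delta\mathbf 1_{B_k}+\xi_i)$, where $\xi_i$ has independent centered entries. Put
$$d_k=\sum_jP_{jj}V(k,y_j)(1-V(k,y_j))=\sigma^2n+O(s+m)=\sigma^2n(1+O(\chi)).$$
By (F1) and Hoeffding's inequality, with probability at least $1-n^{-12}$,
$$a_i^TPa_{i'}=d_k1\{i=i'\}+O(\sqrt{nL}).$$
The contribution $O(m)$ of the means is absorbed in the error term. Multiply the failure probability by $n^8$ and take a union bound over all pairs in all classes. Since $Q$ has $O(\bar\mu)$ rows, w.h.p.
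$$\|d_kQ^{-1}-\mathrm{Id}\|\le C\bar\mu\sqrt{L/n}\le C\chi\Delta.\tag{5}$$

*Step 2: $r_I$ has little mass on $B_k$.* We claim that w.h.p.
$$\|r_I|_{B_k}\|\le C\chi/\sqrt K.\tag{6}$$
By (1), there are at least $cK$ disjoint sets $U$, each a union of classes other than $k$, on each of which $x$ has at least $|B_k|$ zeros and $|B_k|$ ones. For each $U$, fix an injection $j\mapsto j'$ from $B_k$ to $U$ with $x(j)=x(j')$, and put $J=I\setminus U$.

For $i\in J$, both $a_i(j)$ and $a_i(j')$ have success probability $q$. Swapping them preserves $(u_i,v_i)$, and hence the conditional law given $\mathcal F$. Condition on $\mathcal F$ and on everything except the order within these pairs. The $|B_k|\times|J|$ matrix
$$D_{ji}=\frac{a_i(j)-a_i(j')}{\sqrt2}=\frac{g_i(j)-g_i(j')}{\sqrt2}$$
then has independent symmetric entries bounded by one. The matrix $W'=W_J-D^TD$ is fixed by the conditioning, because it depends on the paired rows only through their sums. Therefore, with probability $1-O(e^{-m})$,
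$$\|D\|\le C(\sqrt m+\sqrt s)=o(\sqrt n),\qquad\|DW'^{-1}f_J\|\le C\sqrt m\,\|W'^{-1}f_J\|.$$
These bounds hold w.h.p. for all $k$ and $U$ at once.

On the event (2), the least eigenvalue of $W'$ is then at least $cn$. The identity $DW_J^{-1}=(\mathrm{Id}+DW'^{-1}D^T)^{-1}DW'^{-1}$ gives
$$\|DW_J^{-1}f_J\|\le C\sqrt m\,\|f\|/n\le C\chi/\sqrt K.$$
The entries of $DW_J^{-1}f_J$ are $(r_J(j)-r_J(j'))/\sqrt2$. So, for every $U$,
$$\|r_J|_{B_k}\|\le\|r_J|_U\|+C\chi/\sqrt K.\tag{7}$$

Now let $\varphi=W_I^{-1}f_I$. Since $\|r_I\|^2+n\|\varphi\|^2\le C\chi^2$, at least one $U$ satisfies
$$\|r_I|_U\|^2+n\|\varphi_{I\cap U}\|^2\le C\chi^2/K.$$
Because $G_J^Tr_I=f_J$, the vector $r_J$ is the orthogonal projection of $r_I=G_I\varphi$ onto the columns of $G_J$. For this $U$ we get
$$\|r_I-r_J\|\le\|G_{I\cap U}\varphi_{I\cap U}\|\le C\chi/\sqrt K.$$
Together with (7), this proves (6).

*Step 3: the cross term.* Condition on $\mathcal F$ and the vectors outside class $k$, which fixes $r_I$. For $i\in S_k$, exchangeability shows that $E(a_i\mid\mathcal F)$ is constant on each of the sets $\{x=1\}\setminus B_k$ and $\{x=0\}\setminus B_k$. It thus differs from an element of $\mathrm{span}(e_1,e_2)$ by a vector supported on $B_k$ with entries in $[-1,1]$.

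As $r_I\perp e_1,e_2$, the bound (6) shows that $g_i^Tr_I=a_i^Tr_I$ has conditional mean of size at most $C\chi\sqrt{m/K}\le C\chi\Delta$. By (F4), the centered variables are independent and sub-Gaussian at scale $\|r_I\|\le C\chi$. Hence w.h.p.
$$\|G_k^Tr_I\|\le C\chi\sqrt{\bar\mu},\qquad|w_k^TG_k^Tr_I|\le C\chi\big(\bar\mu\Delta+\sqrt{\bar\mu L}\big).$$
By (4) and (5), $\zeta_k$ differs from $-G_k^Tr_I$ by a vector of norm $O(\chi\Delta\sqrt{\bar\mu})$. Both conclusions follow. ∎

Define $T_k=w_k^T\gamma_k/\|\gamma_k\|$, with $T_k=0$ for a zero fit.

**Lemma 4 (Angle rule).** *Let $F(T)=T/\sqrt{T^2+\sigma^2/q^2}$. W.h.p.,*
$$1-\frac{\|x\|}{c_1}\cos\theta_k=(1+o(1))(1-F(T_k)).$$
*Consequently, for fixed $\epsilon>0$, if $T_j\to\infty$ then eventually $\theta_j<\theta_k$ for all $k$ with $T_k\le(1-\epsilon)T_j$.*

*Proof.* The claim is immediate for a zero fit. Otherwise rescale $\gamma_k$ to unit norm, so that
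$$A_k\gamma_k=\nu T_ke_1+\sigma(v_k^T\gamma_k)e_2+G_k\gamma_k.$$
Here $|T_k|$ and $|v_k^T\gamma_k|$ are $\tilde O(\sqrt m)$, and $\|G_k\gamma_k\|^2\sim\sigma^2n$ by (2). Therefore
$$\frac{\|x\|}{c_1}\cos\theta_k=\frac{T_k+\tilde O(\sqrt{m/n})}{\sqrt{T_k^2+(1+o(1))\sigma^2/q^2}}.$$
The error in the numerator is $o(1/(1+|T_k|))$, since $m/\sqrt n\le n^{-\eta}$. So the right side equals $F(T_k)+o(1/(1+T_k^2))$. It remains to note that $F$ is increasing and that $1-F(T)\sim\sigma^2/(2q^2T^2)$ as $T\to\infty$. ∎

**Completion of the proof.** We work on the events above. The vector $\gamma$ minimizes
$$(c_1-\nu w^T\gamma)^2+(c_2-\sigma v^T\gamma)^2+\gamma^TW\gamma.$$
The minimum is at most $\|x\|^2\le n$, so $\|\gamma\|=O(1)$ and $w^T\gamma=O(1)$. Also, $v=\kappa h+\kappa'\lambda w$ has norm $O(\sqrt{s\log(n/s)})=o(\sqrt n)$. The normal equations therefore give, for some scalar $z$,
$$\gamma=tW^{-1}(h+zw),\qquad t=\kappa\sigma(c_2-\sigma v^T\gamma)\sim\kappa\sigma^2\sqrt n.$$

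To bound $z$, multiply this identity by $\sigma^2n\,w^T/t$. The left side becomes $O(\sqrt n)$. By (2), $\sigma^2n\,w^TW^{-1}w\sim s$. We have $w_k^Th_k=H_k+\tilde O(\bar\mu/\sqrt n)=H_k+O(\chi\Lambda)$, so Lemmas 2(a) and 3 give
$$\sigma^2n\,w^TW^{-1}h=\sum_kH_k+O(K\chi\Lambda).$$
Dividing by $K$ and using $\sqrt n/K\le n^{-\eta}$, we obtain
$$\mu|z|=o(\mu\Delta)+O(\chi\Lambda)+\tilde O(n^{-\eta}).\tag{8}$$
The vector $\tilde\gamma_k=d_k\gamma_k/t$ is a positive multiple of $\gamma_k$. By Lemma 3,
$$\|\tilde\gamma_k-h_k\|\le C(\chi+|z|)\sqrt{\bar\mu},\qquad|w_k^T\tilde\gamma_k-H_k|\le C(\chi\Lambda+|z|\bar\mu).\tag{9}$$

By passing to subsequences, it suffices to treat three cases. The first hypothesis of the theorem forces $\mu\ge n^{2\eta}$ for large $n$, so it arises only in Case 1.

*Case 1: $\mu\ge L^4$.* By (8), $\mu|z|=o(\Lambda)$ and $z=o(1)$. Then (9) and Lemma 2 give
$$T_y=\kappa\sqrt\mu\,\Delta+o(\sqrt\mu\,\Delta+\sqrt L),\qquad\max_{k\ne y}T_k=\sqrt{2\log K}+o(\sqrt\mu\,\Delta+\sqrt L).$$
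The squared ratio of the leading terms is
$$\frac{\kappa^2\mu\Delta^2}{2\log K}=\frac{\kappa^2\delta^4}{2\sigma^4}\cdot\frac{ns}{K^3\log K}=\frac{c_*\,ns}{K^3\log K}.$$
If its lower limit exceeds one, Lemma 4 shows that class $y$ beats every other class w.h.p. If its upper limit is below one, some other class beats $y$ w.h.p.

*Case 2: $\mu\le L^4$ and $\mu\to\mu_0\in(0,\infty]$.* Now $\chi$, $z$ and both bounds in (9) are $\tilde O(n^{-\eta/2})$. Thus $T_k=H_k/\|h_k\|+o(1)$ whenever $\|h_k\|\ge1/L$. By Lemma 2(c), $T_y$ is bounded in probability, while $\max_{k\ne y}T_k\to\infty$ in probability. By Lemma 4, the error tends to one.

*Case 3: $\mu\to0$.* Here we drop the assumption $\mu\ge1/L$. Screened sets increase with $s$, so Lemma 2(d) at level $\max(s,\lceil K/L\rceil)$ shows that $S_y$ is empty w.h.p. Then $\theta_y=\pi/2$. The class fits sum to the projection of $x$ onto the screened vectors, which is nonzero w.h.p. because all $x^Ta_i$ are positive. So some class has an acute angle, and the error tends to one. ∎

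### Theorem 2

W.h.p. all classes have size $(1+o(1))m$. When the entries of $V$ are bounded below, Hoeffding's inequality shows that w.h.p. the cosine between $x$ and $a_i$ is $\mathrm{sim}(y,y_i)+o(1)$ for all $i$.

**Part (a).** W.h.p. class $y$ has more than $s$ members, and they outrank all other vertices. So $S=S_y$. The fit of class $y$ is then a nonzero projection of $x$, and all other fits are zero.

**Part (b).** Notation introduced below is local to this proof.

*Construction.* Let $r=\lceil\alpha\rceil\ge2$, and let $R$ be the least integer with $R+\binom Rr\ge K$. Then $R=o(K)$. Take a Sylvester–Hadamard matrix of order $N\in(K/2,K]$, and pad $R$ of its nonconstant rows with zeros to obtain $\omega_1,\dots,\omega_R\in\mathbb R^K$.

The matrix $V$ has $R$ *pure* rows, and $K-R$ *mixed* rows indexed by distinct $r$-subsets $I\subset[R]$:
$$V(k,\cdot)=\tfrac12\mathbf 1+\tfrac14\omega_k,\qquad V(I,\cdot)=\frac br\sum_{k\in I}V(k,\cdot).$$
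With $\beta=N/(4K)\in(1/8,1/4]$, orthogonality gives
$$2\,\mathrm{sim}(k,l)=1+\beta1\{k=l\},\qquad2\,\mathrm{sim}(k,I)=\sqrt b\,\Big(1+\frac\beta r1\{k\in I\}\Big),$$
$$2\,\mathrm{sim}(I,J)=b\Big(1+\frac{\beta|I\cap J|}{r^2}\Big).$$
Fix $b\in(1,6/5]$ close enough to one, depending only on $r$. Then the margin is bounded below. Moreover, a mixed class $I$ is most similar to itself, next to its $r$ *parents* $k\in I$, which are tied, and then to all other classes. The gaps between these three levels are bounded below.

The testing class is mixed with probability $1-o(1)$, so condition on $y=I$. W.h.p., $S$ consists of all of $B_y$ and a fraction $(\alpha-1)/r+o(1)$ of the union of the parent classes. This fraction has a limit in $(0,1)$.

Let $\bar a_k$ be the mean vector of class $k$ given the labels. Write $a_i=\bar a_{y_i}+\xi_i$ and $x=\bar a_y+\xi$, and correspondingly $A=M+\Xi$.

*Selection bias.* For $i$ in a parent class $k$, a Taylor expansion shows that w.h.p. the score is $t_k+U_i+o(1)$, where
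$$t_k=\frac{x^T\bar a_k}{\sqrt{\mathbf 1^T\bar a_k}},\qquad U_i=\frac{\xi_i^T(x-\vartheta_k\mathbf 1)}{\sqrt{\mathbf 1^T\bar a_k}},\qquad\vartheta_k=\frac{x^T\bar a_k}{2\,\mathbf 1^T\bar a_k}.$$
The sums $x^T\bar a_k$ and $\mathbf 1^T\bar a_k$ have independent bounded terms, and their means are the same for all parents. So the $t_k$ differ from each other by $O_P(1)$.

Put $U_i'=\xi_i^T\xi/\sqrt n$. Given the labels and $x$, the pairs $(U_i,U_i')$ in class $k$ are i.i.d., centered and asymptotically normal, with bounded variances. Their covariance is bounded below w.h.p., because
$$\sum_j\mathrm{Var}(a_i(j))\,(x(j)-\vartheta_k)\,\xi(j)=\sum_j\mathrm{Var}(a_i(j))\,\mathrm{Var}(x(j))+O_P(\sqrt n),$$
where the variances are conditional on the labels.

Since the selected fraction has a limit in $(0,1)$, the screening cutoff is $t_k+O_P(1)$. Uniformly for $u$ in a bounded interval, the class averages of $1\{U_i>u\}$ and $U_i'1\{U_i>u\}$ are within $o_P(1)$ of their normal expectations. The second expectation is the covariance times the normal density of $U$ at $u$, so both are bounded below. The Taylor error affects a vanishing fraction of the vertices, whose contribution is negligible by Cauchy–Schwarz. Class $y$ is selected entirely, so its average of $\xi_i^T\xi/\sqrt n$ is $o_P(1)$.

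Define $\psi\in\mathbb R^S$ to equal $-1/|S_y|$ on $S_y$ and $b/(r|S_k|)$ on $S_k$ for each parent $k$. We have shown that for each $\epsilon>0$ there is $c>0$ such that, with probability at least $1-\epsilon$ for large $n$,
$$|S_k|\ge cs\ \text{ for all }k\in I,\qquad M\psi=0,\qquad(\Xi\psi)^T\xi\ge c\sqrt n.\tag{10}$$
We work on this event, and let constants depend on $\epsilon$.

*Size of the coefficients.* Let $\Pi$ project onto the span of the parent means, and let $P=\mathrm{Id}-\Pi$. Second moments, summed over the $O(s)$ vertices of the $r+1$ relevant classes, give
$$\|\Pi\xi\|=O_P(1),\qquad\|\Pi\Xi\|=O_P(\sqrt s),\qquad\|\Xi^TP\xi\|=O_P(\sqrt{ns}).$$
By Lemma 1, $\|\Xi^TP\Xi-n\Sigma\|=o_P(n)$. Here $\Sigma$ is diagonal, with entries $\sigma_k^2\in[0.09,0.25]$ that depend only on the class.

Up to an additive constant, the least squares objective is
$$\|\Pi(x-A\gamma)\|^2-2\xi^TP\Xi\gamma+\|P\Xi\gamma\|^2.$$
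At the vector that averages class $y$, its value is $O_P(s)$. Comparison with the minimizer yields
$$\|\gamma\|=O_P(\sqrt{s/n}),\qquad\|\Pi(x-A\gamma)\|=O_P(\sqrt s),$$
and hence $\|M\gamma\|=O_P(\sqrt n)$.

Let $\Gamma_k=\mathbf 1^T\gamma_k$. Then $M\gamma=\sum_{k\in I}(\Gamma_k+b\Gamma_y/r)\bar a_k$, and the Gram matrix of the parent means has eigenvalues of order $n$. Therefore
$$\Gamma_k=-b\Gamma_y/r+O_P(1)\qquad(k\in I).\tag{11}$$

*Sign of the true class.* The residual $x-A\gamma$ is orthogonal to $A\psi=\Xi\psi$. Split this inner product along $\Pi$ and $P$. Since $\|\psi\|=O(s^{-1/2})$ and $s=o(n)$, the bounds above give
$$n\,\psi^T\Sigma\gamma=(\Xi\psi)^T\xi+o_P(\sqrt n).$$
By (11), the left side equals
$$-n\Gamma_y\Big(\frac{\sigma_y^2}{|S_y|}+\sum_{k\in I}\frac{b^2\sigma_k^2}{r^2|S_k|}\Big)+O_P(n/s).$$
With (10), this shows that $\Gamma_y\le-c's/\sqrt n$ for some $c'>0$, outside an event of vanishing probability.

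Finally, $A_y\gamma_y=\Gamma_y\bar a_y+\Xi_y\gamma_y$, where $x^T\bar a_y\ge cn$ w.h.p. and $\|\Xi_y\gamma_y\|=O_P(\sqrt s)$. So, for some $c''>0$,
$$x^TA_y\gamma_y\le-c''s\sqrt n+O_P(\sqrt{ns}).$$
As $\epsilon$ was arbitrary, $\theta_y>\pi/2$ w.h.p. Every class without a screened vertex has angle $\pi/2$, so $\hat y\ne y$ w.h.p. ∎
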